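# Optimistic Sampling Attains the Optimal Regret for Black-Box Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the regret it costs to turn an arbitrary approximation algorithm for a stochastic optimization problem into an online learner. The problem has $n$ independent items with $k$ possible values each. The learner sees only the items it probes, and no monotonicity is assumed. Our algorithm runs the approximation oracle on many perturbed histories and plays the answer of highest value. Once an item has been sampled often, its perturbed history is replaced by held-out batches that rotate on a fixed schedule. The $\alpha$-regret over $T$ rounds is $\tilde O\big((n^{3/4}k^{1/4}+\sqrt{nk})\sqrt T\big)$, plus a term that grows only polylogarithmically in $T$. We also construct a valid oracle, whose answers depend on earlier queries, against which any learner making $Q$ calls has regret $\Omega(n^{3/4}\sqrt{T/\log Q})$ on binary items. For fixed $k$, the optimal exponent of $n$ is therefore $3/4$, although the statistical rate is $\sqrt{nT}$.

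## 1. Introduction

Many problems in stochastic optimization ask for a policy that adaptively inspects independent random variables. Examples include Pandora's box, stochastic knapsack, sequential testing and influence maximization. Optimal policies are often hard to compute, so the literature supplies approximation algorithms that take the distributions as input. When the distributions must be learned by acting, one would like to reuse these algorithms unchanged. What is the smallest regret that such a reduction can guarantee?

The usual tool is optimism. If the optimal value is monotone under stochastic dominance, it suffices to shift each empirical distribution in the favourable direction and call the offline algorithm. Agarwal et al. (2024) obtained regret $\tilde O(n(\sqrt{kT}+k))$ in this way, and near-optimal bounds followed (Hu and Ghuge, 2026; Zhuo and Nagarajan, 2026). Without monotonicity, the favourable direction is unknown. This is not a statistical obstacle: Harada et al. (2026) achieve regret $\tilde O(\sqrt{nkT})$ for general problems. For an arbitrary approximation oracle, however, the best published bound we know is the $T^{2/3}$ rate of explore-then-commit (Guo et al., 2021; Zuo et al., 2022; Agarwal et al., 2024).

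Randomization can find a favourable direction without knowing it. Ishfaq et al. (2021) explore in reinforcement learning by fitting several independently perturbed copies of the data and acting on the largest fitted value. Each copy is optimistic with some probability, so the maximum is optimistic with high probability. No bonus enters the objective. This is what an offline oracle needs, because a perturbed history is just another input to the original problem.

We use this idea to settle the dependence on $n$ and $T$.

- **Upper bound (Theorem 4.5).** Given a policy that probes each item with probability at least $\rho$, any $\alpha$-approximation oracle yields $\alpha$-regret
$$\tilde O\Big(\big(n^{3/4}k^{1/4}+\sqrt{nk}\big)\sqrt T+n^3k^{5/2}+nk/\rho\Big)$$
with polynomially many calls.
- **Lower bound (Theorem 4.7).** For fixed $\alpha<1$, no reduction that makes polynomially many calls and works for every valid oracle can improve the exponent $3/4$, even for $k=2$.

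Both bounds come from one effect. An oracle is free to choose among approximate solutions, and so it chooses which items receive more samples. It can correct the estimation errors that flatter the optimal policy and leave the others in place. Rotating the data limits this selection bias, and the lower bound shows that it cannot be limited further.

The oracle in the lower bound remembers earlier queries, as a warm-started solver would. The bound therefore applies to every analysis that uses only the approximation guarantee. It does not cover reductions that also assume a memoryless or exact oracle.

## 2. Preliminaries

There are $n$ items. Item $i$ has a value $X_i\in[k]$ with law $p_i$, and $p=p_1\otimes\dots\otimes p_n$. A *policy* is a possibly randomized decision tree that probes each item at most once and has a payoff in $[0,1]$ at each leaf. Its expected payoff under a product distribution $p'$ is $V(\pi,p')$. The probability that it probes item $i$ under the true law $p$ is $q_i(\pi)$. A problem is a set $\Pi$ of feasible policies, and $\mathrm{OPT}(p')=\sup_{\pi\in\Pi}V(\pi,p')$.

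An *$\alpha$-oracle*, for $\alpha\in(0,1]$, takes a product distribution $p'$ and returns some $\pi\in\Pi$ with $V(\pi,p')\ge\alpha\,\mathrm{OPT}(p')$. Its choice may be random and may depend on earlier queries. It sees the learner's observations only through the queries.

In each of $T$ rounds, the learner runs a policy on a fresh draw from $p$ and observes the probed values. Its regret is
$$\mathrm{Regret}(T)=\alpha T\,\mathrm{OPT}(p)-\mathbb E[\text{total payoff}].$$
A *black-box* learner knows $\Pi$ only through the oracle and one given policy $\pi_0\in\Pi$. It may inspect and evaluate returned policies, and it plays only those policies or $\pi_0$.

**Additional notation.** For $f:[k]^n\to[0,1]$, write $f(p')=\mathbb E_{X\sim p'}f(X)$. This is affine in each marginal of $p'$. Hence
$$\mathbb E f(\hat p_1\otimes\dots\otimes\hat p_n)=f(\mathbb E\hat p_1\otimes\dots\otimes\mathbb E\hat p_n)\quad\text{for independent }\hat p_1,\dots,\hat p_n.\tag{1}$$
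The Hellinger distance is given by $h^2(\mu,\nu)=\sum_a(\sqrt{\mu(a)}-\sqrt{\nu(a)})^2$. The symbol $\tilde O$ hides powers of $\log T$.

## 3. Algorithm: Rotating Optimistic Sampling

Set
$$\Lambda=\lceil10\ln T\rceil,\quad \kappa=2k\Lambda,\quad L=32nk\Lambda,\quad M=\lceil eT\Lambda\rceil,\quad A=\frac{\sqrt T}{(n\kappa)^{1/4}}.$$
We assume $A\ge L$. Otherwise $T=\tilde O((nk)^{5/2})$ and our bound is trivial.

Time is divided into *steps* of two rounds, and both rounds of a step use the same policy. Observations from the first round enter the *history*. Observations from the second enter the *reserve*. Let $N_i$ be the number of history samples of item $i$, and let $N_i(a)$ count those equal to $a$.

**Definition 3.1 (Perturbed history).** Let
$$\bar p_i(a)=\frac{N_i(a)+3\Lambda}{N_i+3k\Lambda},\qquad m_i=\max\{1,\lfloor N_i/L\rfloor\}.$$
A perturbed history of item $i$ is the empirical distribution of $m_i$ independent draws from $\bar p_i$.

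Call the history of item $i$ *typical* if $N_i\ge L$ and
$$|N_i(a)-N_ip_i(a)|\le\sqrt{2N_ip_i(a)\Lambda}+\Lambda\quad\text{for all }a.$$
Optimistic sampling needs an anti-concentration property. Here it holds for every bounded objective.

**Proposition 3.2.** Let $I$ be a set of items with typical histories, and let $x$ be a product distribution with $x_i=p_i$ for $i\in I$. Form $\tilde p$ by replacing these marginals with independent perturbed histories. For every $f:[k]^n\to[0,1]$ and $\eta\in(0,1)$,
$$\mathbb P\big(f(\tilde p)\ge f(x)-\eta\big)\ge\eta^2/e.$$
Moreover, $h^2(p_i,\bar p_i)\le1/m_i$ for $i\in I$.

### 3.1 Rotating batches

A perturbed history shrinks the effective sample size by the factor $L$. We can afford this only for items with few samples. For the other items we use the reserve.

The *levels* are the powers of four in $[(A/L)^2,T]$. Let $J=O(\log T)$ be their number and $m_*$ the smallest, so that $A/L\le\sqrt{m_*}<2A/L$. Define
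$$K_m=\lceil A/\sqrt m\rceil,\qquad P_m=\lceil T/K_m\rceil,\qquad c_m=5(m+A\sqrt m).$$
Cut the reserve of each item into consecutive disjoint *batches*: $K_m$ batches of size $m$ for each level $m$, with smaller levels first. We identify a batch with its empirical distribution.

Item $i$ is *light* if $N_i<c_{m_*}$. Otherwise it is *heavy*, and its level is the largest level $m$ with $c_m\le N_i$. At step $t$, an item of level $m$ is represented by its level-$m$ batch number $\lceil t/P_m\rceil$. Each batch thus serves for at most one *period* of $P_m$ steps.

**Algorithm 1 (Rotating Optimistic Sampling).**

1. Play $\pi_0$ for the first $S_0=\lceil2L/\rho\rceil$ steps.
2. For each step $t=S_0+1,\dots,\lfloor T/2\rfloor$:
   - For $j=1,\dots,M$, form a product distribution $\tilde p^{\,j}$. Use a new perturbed history for each light item and the current batch for each heavy item.
   - Call the oracle on each $\tilde p^{\,j}$ to obtain $\pi^j$.
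   - Choose $j$ to maximize $V(\pi^j,\tilde p^{\,j})$, and set $\pi_t=\pi^j$ and $\tilde p_t=\tilde p^{\,j}$.
   - Play $\pi_t$ twice, and update the history and the reserve.

If a required batch has not been fully observed, the algorithm plays $\pi_0$ from then on. It also plays $\pi_0$ in a leftover final round.

The schedule has a simple informal explanation for fixed $k$. Rotating batches of size $m$ every $P$ steps consumes $Tm/P$ samples per item. Each sample costs about $m^{-1/2}$ in regret, for a total of $nT\sqrt m/P$. Selection bias arises only when an item changes level in the middle of a period, and it totals about $P\sqrt{n/m}$. Balancing the two terms gives $n^{3/4}\sqrt T$ at every level. The bias estimate linearizes the objective, which requires large $m$. Optimistic sampling covers the range in which linearization fails.

## 4. Theoretical Analysis

### 4.1 Assumption

**Assumption 1.** The given policy satisfies $q_i(\pi_0)\ge\rho$ for all $i$, where $\rho>0$ is known.

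If any item may be probed first, then $\rho=1/n$ is available.

Some such assumption is necessary. Let $p$ be a point mass at a random $s\in[2]^n$. Let $\pi_0$ probe nothing and pay $\alpha/2$, and add two policies that probe everything and pay $\mathbf 1\{X=s\}$ and $\alpha\mathbf 1\{X=s\}$. A valid oracle returns the last policy if $p'(s)>1/2$, and returns $\pi_0$ otherwise. Each query tests at most one $s$, so a learner with at most $2^{n-1}$ calls has regret at least $\alpha T/4$.

### 4.2 Regret upper bound

Fix $\pi^*\in\Pi$. Let $g(X)$ be its expected payoff given the realization $X$, so that $g(p')=V(\pi^*,p')$.

Draw in advance, for each item, an infinite i.i.d. history sequence and an infinite i.i.d. reserve sequence. Probes read successive entries. The *idealized run* reads its batches directly from the reserve sequences, whether or not they have been observed. The following lemmas concern this run, and sums over $t$ range over $S_0<t\le T/2$. Let $x_t$ be the product distribution that equals $p_i$ on light items and the current batch on heavy items.

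**Lemma 4.1 (Concentration).** With probability $1-O(T^{-6})$, Algorithm 1 plays the same policies as the idealized run, and every queried marginal at every step $t$ satisfies $h(p_i,\tilde p_i^{\,j})\le r_{t,i}$. Here $r_{t,i}=2\sqrt{\kappa/m_i}$ for a light item, and $r_{t,i}=\sqrt{\kappa/m}$ for an item of level $m$.

**Lemma 4.2 (Optimism).** With probability $1-O(T^{-6})$, every step satisfies
$$V(\pi_t,\tilde p_t)\ge\alpha g(x_t)-T^{-1/2}.$$

The next lemma says that $x_t$ is nearly unbiased for the comparator, whatever the oracle does.

**Lemma 4.3 (Selection bias).**
$$\sum_t\big|\mathbb E g(x_t)-g(p)\big|=O\big(J\sqrt\Lambda\,n^{3/4}\kappa^{1/4}\sqrt T+Jn^2\kappa^{3/2}L\big).$$

**Lemma 4.4 (Estimation error).**
$$\sum_t\mathbb E\big|V(\pi_t,\tilde p_t)-V(\pi_t,p)\big|=O\big(Jn^{3/4}\kappa^{1/4}\sqrt T+\sqrt{Jn\kappa T}\big).$$

**Theorem 4.5.** Under Assumption 1, for every problem and every $\alpha$-oracle, Algorithm 1 makes $O(T^2\log T)$ oracle calls and satisfies
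$$\mathrm{Regret}(T)\le\tilde O\Big(\big(n^{3/4}k^{1/4}+\sqrt{nk}\big)\sqrt T+n^3k^{5/2}+nk/\rho\Big).$$

**Remark 4.6.** Exact policy evaluation is unnecessary. Estimating each $V(\pi^j,\tilde p^{\,j})$ to accuracy $T^{-1/2}$, using $O(T\Lambda)$ simulations, only triples the slack in Lemma 4.2. The learner therefore runs in polynomial time whenever the oracle and its policies do.

For minimization with ratio $\alpha\ge1$, choose the smallest value in Algorithm 1 and apply Proposition 3.2 to $1-g$. Lemmas 4.3 and 4.4 are two-sided, so the same bound holds with an extra factor $\alpha$.

### 4.3 Regret lower bound

**Theorem 4.7.** Let $\alpha\in(0,1)$, $Q\ge1$ and $\tau=2\ln(2Q)+120$. Suppose that $\sqrt n\ge54\tau/(1-\alpha)$ and $T\ge n^2$. For every randomized black-box learner that makes at most $Q$ calls, there are a problem on $n$ binary items with $\rho=1/n$, a distribution $p$ and an $\alpha$-oracle such that
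$$\mathrm{Regret}(T)\ge\frac{\alpha(1-\alpha)}{13000}\,n^{3/4}\sqrt{T/\tau}.$$

Binary items embed in any larger alphabet, so the two theorems give the following.

**Corollary 4.8.** Fix $\alpha\in(0,1)$, $k\ge2$ and $C\ge3$, and let $\rho=1/n$. For large $n$ and $n^{9/2}\le T\le\exp(n^{1/3})$, the minimax regret of black-box learners with at most $T^C$ calls is $\tilde\Theta(n^{3/4}\sqrt T)$.

**Remark 4.9.** Monotonicity removes the extra factor $n^{1/4}$. Suppose the items are binary and $\mathrm{OPT}$ is nondecreasing in their means. Query the largest means within Hellinger distance $\sqrt{\kappa/N_i}$ of the empirical distributions. Lemma C.2 with $F=\emptyset$ then gives regret $\tilde O(\sqrt{nT})$ for every oracle. For general problems, the leading term of Theorem 4.5 matches the $\tilde O(\sqrt{nkT})$ bound of Harada et al. (2026) once $k\ge n$.

## 5. Related Works

**Learning with offline oracles.** Kakade et al. (2009) convert approximation algorithms into online algorithms for linear objectives. Chen et al. (2016) treat monotone nonlinear semi-bandits. Our probing model is that of Agarwal et al. (2024), whose bounds were sharpened by Hu and Ghuge (2026) and Zhuo and Nagarajan (2026). The closest works without monotonicity are Harada et al. (2026) and Zuo et al. (2022). The latter studies competitive influence maximization, where its $\sqrt T$ bounds are either Bayesian or require an oracle that also optimizes over a confidence set.

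**Perturbed histories.** The perturb-and-maximize step comes from Ishfaq et al. (2021). Agrawal and Jia (2017) had earlier used multiple posterior samples for optimism. Resampling with pseudo-observations follows Kveton et al. (2019). Cassel et al. (2024) and Cassel and Rosenberg (2026) obtain optimism from disjoint batches. Wang and Chen (2018) show that plain Thompson sampling can fail with an approximation oracle. Hamidi and Bayati (2020) show how small coordinatewise biases can accumulate against linear Thompson sampling.

**Adaptive data analysis.** Retiring data once an adversary has seen it resembles sketch switching (Ben-Eliezer et al., 2020). The oracle in our lower bound is in the spirit of interactive fingerprinting attacks (Hardt and Ullman, 2014; Steinke and Ullman, 2015). We use no theorem from these works.

## 6. Conclusion

Optimistic sampling with rotating batches turns any approximation oracle into a learner with regret $\tilde O(n^{3/4}\sqrt T)$, for fixed alphabets and long horizons. No efficient reduction improves this rate for all oracles. Three questions remain open: the exact dependence on $k$, the optimal additive term, and whether memoryless oracles permit a smaller exponent.

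## A. Analysis of Rotating Optimistic Sampling

### A.1 Noise

*Proof of Proposition 3.2.* Fix $i\in I$, and write $N=N_i$ and $b_a=N_i(a)+3\Lambda$. Typicality and $\sqrt{2Np_i(a)\Lambda}\le Np_i(a)/2+\Lambda$ give
$$b_a\ge \tfrac12Np_i(a)+\Lambda,\qquad (b_a-Np_i(a))^2\le4Np_i(a)\Lambda+32\Lambda^2\le32\Lambda b_a.$$
Since $\sum_ab_a=N+3k\Lambda$,
$$\sum_a\frac{(Np_i(a))^2}{b_a}=\sum_a\frac{(b_a-Np_i(a))^2}{b_a}+2N-\sum_ab_a\le N+29k\Lambda.$$
Consequently,
$$\sum_a\frac{p_i(a)^2}{\bar p_i(a)}\le\frac{(N+3k\Lambda)(N+29k\Lambda)}{N^2}\le e^{32k\Lambda/N}\le e^{1/(nm_i)}.\tag{2}$$
The Hellinger claim follows from Lemma C.1(c).

Let $\nu$ be the joint law of all the draws defining $\tilde p$. Let $\mu$ be their law when each $\bar p_i$ is replaced by $p_i$. By (2), $\sum\mu^2/\nu\le e$.

Let $G$ be the event $f(\tilde p)\ge f(x)-\eta$. Under $\mu$, the variable $f(\tilde p)\in[0,1]$ has mean $f(x)$ by (1). If $f(x)<\eta$, then $G$ is certain. Otherwise $f(x)\le f(x)-\eta+\mu(G)$. In both cases $\mu(G)\ge\eta$, and Cauchy–Schwarz gives $\eta^2\le\mu(G)^2\le e\,\nu(G)$. ∎

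### A.2 Concentration

Let $g_i(a)=\mathbb E_p[g(X)\mid X_i=a]$, defined for every $a$ by integrating out the other coordinates. Let $\sigma_i^2=\operatorname{Var}g_i(X_i)$. The variables $g_i(X_i)-g(p)$ are projections of $g-g(p)$ onto mutually orthogonal subspaces of $L^2(p)$. Therefore
$$\sum_i\sigma_i^2\le\tfrac14,\qquad\sum_i\sigma_i\le\tfrac12\sqrt n.\tag{3}$$

**Definition A.1 (Good event).** Let $\mathcal E$ be the event that, in the idealized run:

1. all histories are typical at all steps after $S_0$;
2. every perturbed history of item $i$ is within Hellinger distance $\sqrt{\kappa/m_i}$ of the $\bar p_i$ from which it was drawn;
3. every batch $Z$ of item $i$ and size $m$ satisfies $h^2(Z,p_i)\le\kappa/m$ and
$$\Big|\sum_a(Z(a)-p_i(a))g_i(a)\Big|\le\sigma_i\sqrt{2\Lambda/m}+\Lambda/m.$$

*Proof of Lemma 4.1.* After $S_0$ steps, $N_i$ is binomial with mean at least $2L$. Hence $N_i<L$ has probability at most $e^{-L/4}\le e^{-\Lambda}$.

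Each remaining inequality in Definition A.1 fails with probability at most $2e^{-\Lambda}$, by Lemma C.1(a,b). For typicality, we apply the lemma to each prefix of each history sequence. Since $A\ge L$ implies $nk\le T$, there are $O(T^4)$ inequalities. Thus $\mathbb P(\mathcal E^c)=O(T^{-6})$. On $\mathcal E$, Proposition 3.2 and the triangle inequality give the radii $r_{t,i}$.

The actual and idealized runs agree until a required batch is missing. Let $N_i'$ be the reserve count in the actual run. Given the past and the chosen policy, the two rounds of a step probe $i$ independently, with the same probability $q$. Moreover,
$$\big(1+q(e^{1/3}-1)\big)\big(1+q(e^{-2/3}-1)\big)\le\exp\big(q(e^{1/3}+e^{-2/3}-2)\big)\le1.$$
So $\exp((N_i-2N_i')/3)$ is a supermartingale over steps. By Ville's inequality, with probability at least $1-ne^{-\Lambda}$ we have $N_i-2N_i'<3\Lambda$ for all items and steps.

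On this event, $N_i\ge c_m$ implies $N_i'\ge2(m+A\sqrt m)$, because $A\ge3\Lambda$. The batches of levels up to $m$ occupy at most
$$\sum_{m'\le m}(m'+A\sqrt{m'})\le2(m+A\sqrt m)$$
entries. Hence no required batch is missing. ∎

### A.3 Optimism

Let $\mathcal F_u$ be generated by the history samples, perturbations, oracle interactions and batches *used in queries* through step $u$ of the idealized run. That run consults the reserve only through these batches. Given $\mathcal F_u$, the unused batches are therefore independent and have their original laws. The levels at step $u+1$ are $\mathcal F_u$-measurable.

*Proof of Lemma 4.2.* Condition on $\mathcal F_{t-1}$ and $x_t$, and suppose the current histories are typical. Apply Proposition 3.2 to $g$ and the light items, with $\eta=T^{-1/2}$. Except with probability $(1-1/(eT))^M\le e^{-\Lambda}$, some $j$ satisfies $g(\tilde p^{\,j})\ge g(x_t)-\eta$. For this $j$,
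$$V(\pi_t,\tilde p_t)\ge V(\pi^j,\tilde p^{\,j})\ge\alpha g(\tilde p^{\,j})\ge\alpha g(x_t)-\eta.$$
A union bound over steps completes the proof. ∎

### A.4 Selection bias

*Proof of Lemma 4.3.* We first bound the effect of removing one batch. Work on $\mathcal E$. Let $x$ be a product distribution in which every marginal is either the true law or a batch. Suppose that $x_i=Z$ has size $m$.

Let $G(a)$ be the mean of $g$ when $X_i=a$ and the other coordinates follow $x$. By Lemma C.1(c), $|G(a)-g_i(a)|\le\sqrt{n\kappa/m_*}$ and $\|Z-p_i\|_1\le2\sqrt{\kappa/m}$. Resetting $x_i$ to $p_i$ changes $g(x)$ by $\sum_a(p_i(a)-Z(a))G(a)$. In absolute value, this is at most
$$d_{i,m}:=\sigma_i\sqrt{\frac{2\Lambda}m}+3\kappa\sqrt{\frac n{mm_*}},\tag{4}$$
where the second term also absorbs $\Lambda/m$.

Now fix $t$. We define an interpolation $y(S_0),\dots,y(t)$ from $p$ to $x_t$. Set $y(S_0)=p$. For $S_0<u\le t$, let $y_i(u)$ be the batch used for item $i$ at step $u$ if the item is heavy, of level $m$, and $\lceil u/P_m\rceil=\lceil t/P_m\rceil$. Otherwise let $y_i(u)=p_i$. Then $y(t)=x_t$.

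Pass from $y(u-1)$ to $y(u)$ in two stages.

1. Reset to $p_i$ each coordinate that holds a batch and whose item changes level between steps $u-1$ and $u$. Call the result $y^-(u)$. It is $\mathcal F_{u-1}$-measurable. A batch cannot leave the interpolation in any other way, because its period contains $t$.
2. Replace some true marginals by batches. The choice of these batches is $\mathcal F_{u-1}$-measurable, and none of them has been used before step $u$.

By (1), $\mathbb E[g(y(u))\mid\mathcal F_{u-1}]=g(y^-(u))$. Telescoping gives
$$\mathbb E g(x_t)-g(p)=\mathbb E\sum_{u=S_0+1}^t\big[g(y^-(u))-g(y(u-1))\big].$$
Thus only resets contribute. Perform them one coordinate at a time. Each contributes at most $d_{i,m}$ on $\mathcal E$, and at most $1$ otherwise.

Item $i$ leaves level $m$ at most once, say at step $u$. This causes a reset in the interpolation for $t$ only if $t\ge u$ and $t$ lies in the same level-$m$ period as $u-1$. There are fewer than $P_m$ such $t$. Therefore
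$$\sum_t|\mathbb E g(x_t)-g(p)|\le\sum_{i,m}P_md_{i,m}+TnJ\,\mathbb P(\mathcal E^c).$$
The last term is $O(1)$. Using (3), (4), $P_m\le2T\sqrt m/A$ and $\sqrt{m_*}\ge A/L$, we get
$$\sum_{i,m}P_md_{i,m}\le\frac{JT}{A}\sqrt{2n\Lambda}+\frac{6J\kappa n^{3/2}LT}{A^2}.$$
Substitute $T/A=(n\kappa)^{1/4}\sqrt T$ and $T/A^2=\sqrt{n\kappa}$. ∎

### A.5 Regret bound

*Proof of Lemma 4.4.* Let $F_t$ contain the light items and the items of level at most $A^2$. On $\mathcal E$, Lemma C.2 bounds the error at step $t$ by
$$\sum_{i\in F_t}q_i(\pi_t)r_{t,i}+2\Big(\sum_{i\notin F_t}q_i(\pi_t)r_{t,i}^2\Big)^{1/2}.\tag{5}$$
The radii are fixed before the step is played. In the expectation of either sum, we may therefore replace $q_i(\pi_t)$ by the indicator that $N_i$ increases at step $t$. We now count these increments for one item.

- *Light phase.* We have $m_i\ge(N_i+1)/(2L)$ and $c_{m_*}\le30A^2/L$. The radii sum to at most
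$$\sum_{0\le N<c_{m_*}}\sqrt{8\kappa L/(N+1)}=O(A\sqrt\kappa).$$
- *Level $m\le A^2$.* There are at most $c_{4m}\le30A\sqrt m$ increments. The radii sum to at most $30A\sqrt\kappa$.
- *Level $m>A^2$.* There are at most $c_{4m}\le30m$ increments. The squared radii sum to at most $30\kappa$.

The bound $c_{4m}$ also holds at the top level, where $4m>T$.

The first term of (5) has expected total $O(nJA\sqrt\kappa)$, and $nA\sqrt\kappa=n^{3/4}\kappa^{1/4}\sqrt T$. By Cauchy–Schwarz and Jensen's inequality, the second has expected total at most $2\sqrt{30TnJ\kappa}$. The event $\mathcal E^c$ contributes $O(1)$. ∎

*Proof of Theorem 4.5.* The first $S_0$ steps and a leftover round cost $O(L/\rho)$. Passing to the idealized run costs $O(1)$ by Lemma 4.1. Each remaining round of step $t$ costs
$$\alpha g(p)-V(\pi_t,p)=\alpha\big[g(p)-g(x_t)\big]+\big[\alpha g(x_t)-V(\pi_t,\tilde p_t)\big]+\big[V(\pi_t,\tilde p_t)-V(\pi_t,p)\big].$$
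Sum over steps, take expectations, and apply Lemmas 4.3, 4.2 and 4.4 to the three brackets. The resulting bound does not depend on $\pi^*$, so we may take the supremum over $\pi^*\in\Pi$. There are at most $MT/2$ oracle calls. ∎

## B. Proof of the Lower Bound

### B.1 Instance

Items take values in $\{\pm1\}$. Draw $s$ uniformly from $\{\pm1\}^n$, and let $\mathbb EX_i=\varepsilon s_i$. The parameters are
$$\varepsilon^2=\frac{\tau\sqrt n}{12800\,T},\qquad\theta=n^{-1/2},\qquad\gamma=\frac{1-\alpha}{8\tau}.$$
The feasible policies are the following.

- For each $i$, the policy $e_{i,\pm}$ probes item $i$ and pays $\alpha(1\pm X_i)/2$. The policy $\pi_0$ runs $e_{i,+}$ for a uniformly random $i$, so $\rho=1/n$.
- For each $B\subseteq[n]$ and $v\in\{\pm1\}^B$, the policy $d_{B,v}$ probes $B$ and pays $\alpha\big(\frac12+4\gamma\sin(\theta\sum_{i\in B}v_iX_i)\big)$.
- The policy $\pi_s$ probes every item and pays $\frac12+\gamma\sin(\theta\sum_is_iX_i)$.

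Identify a query with its mean vector $y\in[-1,1]^n$, and put $z_i=\arctan(y_i\tan\theta)$. The characteristic function of $v_iX_i$ at $\theta$ has argument $v_iz_i$ and modulus in $[\cos\theta,1]$. Since $\cos^n\theta\ge(1-\frac1{2n})^n\ge\frac12$, independence gives
$$\mathbb E_y\sin\Big(\theta\sum_{i\in B}v_iX_i\Big)=\lambda_B(y)\sin\Big(\sum_{i\in B}v_iz_i\Big),\qquad\lambda_B(y)\in[\tfrac12,1].\tag{6}$$
Also, $\theta\le\tan\theta\le2\theta$, so $\|z\|_2\le2\|y\|_\infty$.

### B.2 Oracle

The oracle keeps a set $B$ of *exposed* items, initially empty. Let $U=[n]\setminus B$, and let $z_U$ be $z$ with the exposed coordinates set to zero.

On query $y$, it repeats the following *alarm* as long as $|\langle s,z_U\rangle|>\tau\|z_U\|_2$.

> Set $w=\pm z_U/\|z_U\|_2$, with the sign for which $\langle s,w\rangle>\tau$. Expose each $i\in U$ independently with probability $1-\exp(-w_is_i-|w_i|)$.

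An alarm exposes some item with positive probability and otherwise leaves the state unchanged. The loop therefore ends almost surely. The oracle then returns the best policy under $y$ among the $e_{i,\pm}$ and $d_{B,\pm s_B}$, with a fixed rule for ties.

**Lemma B.1.** This is an $\alpha$-oracle.

*Proof.* When the loop ends, let $u=\sum_{i\in B}s_iz_i$ and $u'=\langle s,z_U\rangle$. By (6), the returned value is $\alpha(\frac12+b)$ for some
$$b\ge\max\{\|y\|_\infty/2,\ 2\gamma|\sin u|\}.$$
The stopping rule gives $\gamma|u'|\le2\gamma\tau\|y\|_\infty\le b/2$. Hence
$$V(\pi_s,y)\le\tfrac12+\gamma|\sin u|+\gamma|u'|\le\tfrac12+b.$$
Every $d_{B',v}$ has value at most $\alpha(\frac12+4\gamma)\le\alpha(2-\alpha)/2\le\frac12$. The policies $e_{i,\pm}$ and $\pi_0$ are no better than the returned one. So $\mathrm{OPT}(y)\le\frac12+b$. ∎

### B.3 Alarms require information

Let $\mathbb P$ be the joint law of $s$ and the whole interaction. Define a *null law* $\mathbb P_0$ by one change: probing an unexposed item returns a uniform sign.

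Every policy available to the learner probes at most one unexposed item. A sign with mean $\pm\varepsilon$ has divergence at most $\varepsilon^2$ from a uniform sign. All other conditional laws are unchanged, so the chain rule gives
$$\mathrm{KL}(\mathbb P\,\|\,\mathbb P_0)\le T\varepsilon^2.\tag{7}$$

**Lemma B.2.** For every integer $R\ge1$, $\ \mathbb P_0(\text{at least }R\text{ alarms})\le e^{-R\tau/2}$.

*Proof.* A *script* specifies, for each of the first $R$ alarms, the query at which it occurs and the sign used in $w$. There are at most $(2Q)^R$ scripts.

Fix a script. Consider the null interaction in which the oracle raises exactly the scripted alarms, without testing any threshold. Extend the learner arbitrarily to transcripts on which it was undefined. Let $w_j$ be the vector used at alarm $j$, with $w_j=0$ if $z_U=0$ or the query never occurs. Put $Y_j=\langle s,w_j\rangle$.

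Use the same randomness for the scripted and the true null interaction. If the true one follows the script, the two agree through alarm $R$, and every $Y_j$ exceeds $\tau$. By Markov's inequality, the script has probability at most
$$e^{-R\tau}\,\mathbb E\exp(Y_1+\dots+Y_R),$$
where the expectation refers to the scripted interaction.

Let $\omega$ collect all randomness other than $s$ and the exposure coins. Let $\mathcal H_j$ record $\omega$, the sets exposed by the first $j$ alarms, and the signs $s_i$ on those sets. Let $U_j$ be the set still unexposed. The scripted answers and the null observations use $s$ only on exposed items. Hence $w_{j+1}$ is $\mathcal H_j$-measurable, and it is supported on $U_j$.

Let $\mathbb Q_j$ be the scripted law reweighted by $\exp(Y_1+\dots+Y_j)$ and normalized. We claim that under $\mathbb Q_j$, given $\mathcal H_j$, the signs on $U_j$ are uniform. This holds for $j=0$.

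Assume it for $j$, and write $w=w_{j+1}$. After reweighting by $e^{Y_{j+1}}$, the conditional weight of the signs $s_{U_j}$ together with a newly exposed set $D$ is
$$2^{-|U_j|}\prod_{i\in D}\big(e^{w_is_i}-e^{-|w_i|}\big)\prod_{i\in U_j\setminus D}e^{-|w_i|}.$$
This does not depend on the signs outside $D$, which proves the claim for $j+1$. The total weight is $\prod_i\cosh w_i\le e^{1/2}$.

Multiplying over $j$ gives $\mathbb E\exp(Y_1+\dots+Y_R)\le e^{R/2}$. The union bound over scripts gives $(2Qe^{1/2-\tau})^R\le e^{-R\tau/2}$. ∎

### B.4 Regret bound

*Proof of Theorem 4.7.* Take $R=\lceil\sqrt n/80\rceil$, so that $T\varepsilon^2\le R\tau/160$. Let $E$ be the event that there are at least $R$ alarms. By (7), Lemma B.2 and Lemma C.1(d),
$$\mathbb P(E)\le\frac{T\varepsilon^2+\ln2}{R\tau/2}\le\frac1{80}+\frac{\ln2}{60}\le\frac1{40}.$$
Given $s$ and the past, an alarm exposes at most $2\|w\|_1\le2\sqrt n$ items in expectation. The final exposed set $B_{\rm end}$ therefore satisfies
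$$\mathbb E|B_{\rm end}|\le n\mathbb P(E)+2(R-1)\sqrt n\le n/20.$$

Let $\varphi=n\arctan(\varepsilon\tan\theta)$. The hypotheses give $\sqrt n\,\varepsilon\le\frac12$. Hence $\frac34\sqrt n\,\varepsilon\le\varphi\le1$ and $\sin\varphi\ge0.8\varphi$. By (6),
$$\mathrm{OPT}(p)\ge V(\pi_s,p)\ge\tfrac12+0.4\gamma\varphi.$$
Again by (6), every policy that the learner can play has true value at most
$$\alpha\big(\tfrac12+\varepsilon/2+4\gamma\varphi|B_{\rm end}|/n\big).$$
The condition on $n$ gives $\varepsilon/2\le0.1\gamma\varphi$. Averaged over $s$, the regret is thus at least
$$\alpha T\gamma\varphi\,(0.4-0.1-0.2)\ge0.075\,\alpha\gamma\sqrt n\,\varepsilon T\ge\frac{\alpha(1-\alpha)}{13000}\,n^{3/4}\sqrt{T/\tau}.$$
Some fixed $s$ attains at least this average. ∎

## C. Auxiliary Lemmas

**Lemma C.1 (Standard inequalities).**

(a) (Bernstein.) Take $m$ i.i.d. variables in $[0,1]$ with variance $\sigma^2$. With probability at least $1-2e^{-\Lambda}$, their average is within $\sigma\sqrt{2\Lambda/m}+\Lambda/m$ of its mean.

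(b) (Method of types; Cover and Thomas, 2006, Chapter 11.) The empirical distribution $\hat\mu$ of $m$ draws from a law $\mu$ on $[k]$ satisfies $\mathbb P(\mathrm{KL}(\hat\mu\|\mu)>x)\le(m+1)^ke^{-mx}$.

(c) $\mathrm{TV}(\mu,\nu)^2\le h^2(\mu,\nu)\le\mathrm{KL}(\mu\|\nu)\le\ln\sum_a\mu(a)^2/\nu(a)$, and $h^2$ is subadditive over product distributions.

(d) For every event $E$, $\ \mu(E)\ln(1/\nu(E))\le\mathrm{KL}(\mu\|\nu)+\ln2$.

The last lemma combines the stability bound of Agarwal et al. (2024) with a Hellinger chain rule of the kind in Jayram (2009) and Foster et al. (2024). We give a direct proof.

**Lemma C.2 (Stability).** Let $p'$ be a product distribution, and put $h_i=h(p_i,p_i')$. For every policy $\pi$ and every $F\subseteq[n]$,
$$|V(\pi,p')-V(\pi,p)|\le\sum_{i\in F}q_i(\pi)h_i+2\Big(\sum_{i\notin F}q_i(\pi)h_i^2\Big)^{1/2}.$$

*Proof.* Run $\pi$ under $p$. Let $\ell_i=p_i'(X_i)/p_i(X_i)$ if item $i$ is probed, and let $\ell_i=1$ otherwise. The left side is at most the total variation distance between the two laws of the execution, which equals $\mathbb E(1-\prod_i\ell_i)_+$.

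For $a,b\ge0$ we have $(1-ab)_+\le(1-a)_++(1-b)_+$. The distance is therefore at most
$$\sum_{i\in F}\mathbb E(1-\ell_i)_++2\,\mathbb E(1-W)_+,\qquad W=\prod_{i\notin F}\sqrt{\ell_i}.$$
Whether $i$ is probed is independent of $X_i$. Hence $\mathbb E(1-\ell_i)_+=q_i(\pi)\mathrm{TV}(p_i,p_i')\le q_i(\pi)h_i$.

For the last term, start with $C=1$. Whenever an item $i\notin F$ is probed, replace $C$ by $C'=\min\{1,C\sqrt{\ell_i}\}$. Given the past, $\sqrt{\ell_i}$ has mean $1-h_i^2/2$ and second moment at most $1$. Thus
$$\mathbb E[(1-C')^2\mid\text{past}]\le1-2C(1-h_i^2/2)+C^2\le(1-C)^2+h_i^2.$$
The final value of $C$ satisfies $C\le\min\{1,W\}$ and $\mathbb E(1-C)^2\le\sum_{i\notin F}q_i(\pi)h_i^2$. Cauchy–Schwarz completes the proof. ∎
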